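# A short proof that Shapiro's refinement operator is incomplete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A top down learner can find only those clauses that its refinement operator generates. Shapiro's most general refinement operator is known to miss some reduced Horn clauses.

We give a short proof of this fact for any language containing the symbols of Niblett's counterexample, a ternary and a nullary predicate. The body of our clause consists of two unrelated pairs of goals. A derivation of it would pass through a clause with three goals, and the unpaired goal would be redundant. The same clause is missed by every refinement operator that adds at most one literal per step and produces only reduced clauses.

## 1 Introduction

Shapiro's Model Inference System [6] searches for hypotheses by repeatedly specializing the empty clause. To avoid redundancy, its most general operator $\rho_o$ refines only clauses that are *reduced* in the sense of Plotkin [5]. Shapiro claimed that $\rho_o$ is nevertheless complete.

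The claim was refuted by Niblett [3], who credits Buntine with noticing a flaw in its proof, and by van der Laag and Nienhuys-Cheng ([7], [8]). Ontañón [4] also attributes a refutation to Laird (see [2]). The full texts of [2], [7] and [8] were not available to us, so our detailed comparison is with [3].

Niblett's counterexample is

$$a \leftarrow p(A,B,C) \wedge p(D,E,C) \wedge p(F,G,E) \wedge p(F,B,H),$$

in which four shared variables join the goals in a cycle. He considers each rule of $\rho_o$ that might be the last step of a derivation. This requires that the clause be reduced and that eight other clauses be non-reduced, four obtained by deleting a goal and four by splitting a variable. These checks are left to the reader.

This note gives a simpler proof of the same theorem. From Niblett we take the language, and the idea of a reduced clause that becomes redundant when a goal is removed. We replace his cycle by two separate pairs, and we count goals instead of examining the last step. There is then no need to treat the rules separately or to list predecessors, and one observation replaces the eight checks.

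### 1.1 Organization of this note

Sections 2 and 3 contain the definitions. The theorem and its whole proof are in Section 4. Section 5, which that proof does not use, extends the result to other operators, and Section 6 concludes.

## 2 Subsumption

A Horn clause is a finite set of literals of which at most one, the *head*, is positive. The atoms of the negative literals are its *goals*. We write $|D|$ for the number of literals of $D$, and $\square$ for the empty clause. The language $\mathcal{L}$ consists of the Horn clauses over a fixed finite set of predicate and function symbols, taken up to renaming of variables.

A clause $D$ *subsumes* $E$ if $D\theta \subseteq E$ for some substitution $\theta$, and $D \cong E$ means that each subsumes the other. A clause is *reduced* if no substitution maps it to a proper subset of itself. A substitution *decreases* $D$ if it merges two literals of $D$.

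Call a goal *loose* in $D$ if its arguments are variables, each occurring only once in $D$.

**Observation** *A clause with a loose goal, and another goal with the same predicate symbol, is not reduced.*

Indeed, substituting the arguments of the other goal for those of the loose one removes the loose goal and changes nothing else.

## 3 Refinement operators

A refinement operator $\rho$ assigns to each clause $D$ a set $\rho(D)$ of clauses entailed by $D$. The usual further conditions, on size and enumerability, will not be needed.

**Definition 1** *A* derivation *of $C$ is a sequence $\square = C_0, \ldots, C_n = C$ with $C_{i+1} \in \rho(C_i)$ for all $i<n$. The set of derivable clauses is $\rho^\star(\square)$, and $\rho$ is* complete *for $\mathcal{L}$ if this set is $\mathcal{L}$.*

Missing a non-reduced clause would be no real defect, so a convincing counterexample has to be reduced.

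## 4 Shapiro's most general operator

**Definition 2** *The operator $\rho_o$ applies only to reduced clauses. It refines a reduced clause $D$ in one of three ways:*

1. *by a substitution that identifies two variables and does not decrease $D$;*
2. *by a substitution that replaces a variable with $f(X_1,\ldots,X_m)$, where $m \geq 0$ and the $X_j$ are distinct new variables, and does not decrease $D$;*
3. *by adding one literal, most general subject to the result being a reduced Horn clause.*

In [3] the third rule is stated for goals. We let it add a head too, which can only enlarge $\rho_o^\star(\square)$. The meaning of "most general" is immaterial here. We use only that each step starts from a reduced clause, and either adds one literal or applies a substitution that merges none.

As in Prolog, each underscore below stands for a different variable that occurs nowhere else.

**Theorem 1** *Let $\mathcal{L}$ contain a nullary predicate symbol $a$ and a ternary predicate symbol $p$. The clause*

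$$C \;=\; a \leftarrow p(X,\_,\_) \wedge p(\_,X,\_) \;\wedge\; p(Y,\_,\_) \wedge p(\_,\_,Y)$$

*is reduced and does not belong to $\rho_o^\star(\square)$. Hence $\rho_o$ is not complete for $\mathcal{L}$.*

**Proof** Let $C\sigma \subseteq C$. Only $X$ occurs in both positions 1 and 2, and only $Y$ in both positions 1 and 3, so $\sigma$ fixes $X$ and $Y$. Each goal is the only one with its named variable in that position, so $\sigma$ fixes each goal. Thus $C\sigma = C$, and $C$ is reduced.

Suppose that $C$ has a derivation. Goals are added one at a time, so the derivation contains a clause $D$ with exactly three goals. This clause is reduced, since it is refined further. The later substitutions compose to a substitution $\theta$ that maps $D$ one-to-one into $C$.

Now $D\theta$ lacks exactly one goal of $C$, and the goal that shared $X$ or $Y$ with it is loose in $D\theta$. The corresponding goal of $D$ is loose too, since $\theta$ merges no literals and so cannot remove a function symbol or the repetition of a variable. By the Observation $D$ is not reduced, a contradiction. ■

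## 5 Other refinement operators

Niblett [3, Section 6] also concludes that an operator adding at most one literal at a time cannot be complete without producing non-reduced clauses. Such an operator may merge literals, and its steps need only be entailments, so a little more argument is required. The same clause $C$ serves, even up to equivalence.

**Theorem 2** *Let $\mathcal{L}$ and $C$ be as in Theorem 1. Let $\square = C_0, \ldots, C_n$ be clauses of $\mathcal{L}$ such that $C_i$ entails $C_{i+1}$ and $|C_{i+1}| \leq |C_i|+1$ for all $i<n$. If $C_n \cong C$, then some $C_i$ with $i<n$ is not reduced.*

**Proof** Since $C$ is reduced, a composite of subsumptions from $C$ to $C_n$ and back is onto $C$. So $C_n$ has at least four goals. A clause with a head never entails one without, as is seen by making every atom true. The number of goals therefore rises by at most one at each step, and some $D = C_i$ with $i<n$ has exactly three goals.

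The clause $D$ entails $C$, and a standard argument (compare Gottlob [1]) shows that it subsumes $C$. Making $a$ false and all other atoms true falsifies $C$, and hence $D$. So the head of $D$, if it has one, is $a$. Next take the interpretation on the set of all terms, variables included, in which just the four goals of $C$ are true. This also falsifies $C$, and hence $D$. A falsifying assignment for $D$ is a substitution $\theta$ with $D\theta \subseteq C$. In particular, the goals of $D$ are $p$-atoms whose arguments are variables.

Call the first two goals of $C$ the $X$-pair and the last two the $Y$-pair. If $D\theta$ meets both pairs, then one pair receives exactly one goal of $D$. That goal is loose, because the pairs share no variable and no goal of $C$ repeats a variable. So $D$ is not reduced.

Otherwise all three goals are sent into one pair, by symmetry the $X$-pair. There are two possibilities.

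- No variable of $D$ occurs in two different positions. Choose a goal of $D$, and replace every variable in position $j$ by the $j$th argument of that goal. This maps all three goals to the chosen one.
- Some variable $V$ occurs in two different positions. Then $V\theta = X$, so $D$ has a goal with $V$ in position 1 and a goal with $V$ in position 2. Some substitution $\tau$ maps the $X$-pair to these goals. Thus $D\theta\tau$ is a subset of $D$ with at most two goals.

In both cases $D$ is not reduced. ■

Thus an operator on $\mathcal{L}$ that adds at most one literal per step, and that either refines or produces only reduced clauses, derives no clause equivalent to $C$ under subsumption. This includes $\rho_o$.

## 6 Conclusion

The incompleteness of $\rho_o$ comes from a gap in the lengths of reduced clauses. The reduced clause $C$ has four goals, but no reduced Horn clause with three goals entails it. A top down search that is to reach $C$ must either pass through a redundant clause or add more than one literal in a single step.
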